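\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\round}{\mathrm{round}}
\newcommand{\Matrix}[1]{\bm{\mathrm{#1}}}

\title{Does LAMP Converge? Optimal Rounding and Recomputation\\ in Mixed-Precision Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Look-ahead mixed precision (LAMP) accumulates the key-query inner products of attention in low precision and overwrites a few of them with accurate values.
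This article asks how fast the worst-case error decays with the number $s$ of recomputations when the context can be arbitrarily long.
We show that it tends to zero under exactly one rounding mode, which is neither round-to-nearest nor standard stochastic rounding, and that even then the best selection rule has error $\Theta(1/\log s)$.
The obstacle is the overwriting itself.
We give a one-pass algorithm that deliberately overshoots some of the accurate values and has error $\Theta(1/\sqrt{s})$.
More precisely, its error is controlled by the Euclidean norm of the softmax tail, where earlier guarantees involve the mass of the tail.
A matching lower bound holds near every score vector, for every recomputation strategy and every rounding mode.
\end{abstract}


\section{Introduction}
An attention head \cite{vaswani} returns a weighted average of $n$ value vectors, the weights being the softmax of $n$ key-query (KQ) inner products.
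As contexts grow, it becomes attractive to accumulate these inner products in a narrow floating-point (FP) format.
The \emph{look-ahead mixed-precision} (LAMP) method of Budzinskiy et al.\ \cite{lamp} does so, uses the results to identify the inner products to which softmax is most sensitive, and replaces those with accurately recomputed values.
In their experiments, a small number of recomputations removes most of the error.

A numerical method with a refinement parameter calls for a convergence theorem:
\begin{center}
\emph{How fast does the error decay with the number of recomputations, uniformly in the context length?}
\end{center}
In a long context, the tokens that are never recomputed can carry almost all of the probability mass, so convergence requires their rounding errors to cancel.
But LAMP chooses these tokens by looking at the rounded scores.
It is therefore more likely to repair an upward error than a downward one, which works against the cancellation.

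In this work, we determine the best rate of convergence that any LAMP selection rule can have, and we show that a different use of the recomputed values needs exponentially fewer of them.
Subsection~\ref{sec:contributions} lists the results.

\subsection{Rounding error analysis of attention}
Selective recomputation was developed for activation functions in \cite{elarar} and for general compositions in \cite{lamp}.
The closest guarantee to ours is that of LampAttention \cite{lampattention}: to first order, the error is bounded in terms of the largest score error times $\sum_j z_j(1-z_j)$, where $z_j$ runs over the probabilities left in low precision.
The related methods \cite{calver,thrift} for quantized operands also control the error through the remaining probability mass.
For a fixed number of recomputations, this mass can be arbitrarily close to one.

Stochastic rounding is the standard way to make errors cancel \cite{connolly,croci}.
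Its use in transformer inference is studied in \cite{chatelain} and suggested for LAMP in \cite{lampattention}.
However, its unbiasedness does not survive a nonlinearity \cite{chmiel}.
In attention, zero-mean score errors inflate the exponentials, and \cite{tuncer} offsets this inflation for quantized keys under a uniform-noise model.
We make no assumption on the distribution of the inputs.

Sampling-based attention \cite{magicpig,vattention,joshi} estimates the tail from randomly chosen tokens, with errors that scale as the tail mass divided by $\sqrt{s}$.
These methods aim to avoid reading all keys, which LAMP does not.
They can nevertheless serve as recomputation strategies, and our lower bounds cover them.

\subsection{Contributions, limitations, and outlook}\label{sec:contributions}
Let inner products of length $d$ be accumulated on a grid with gap $h$, and let $\sigma = h\sqrt{d}/2$ be the resulting noise level of one score.
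Table~\ref{tab:rates} summarizes the worst-case rates.

\begin{table}[h]
\centering
\caption{Worst-case root-mean-square error of attention over all context lengths, with $s$ recomputations on the grid $h\Z$. Here $\sigma \le 1$ and $s \ge \max\{2,\sigma^{-4}\}$, and the implied constants are absolute.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Rounding mode & Use of recomputed values & Error & Theorem \\
\midrule
Any but exponential & Overwrite, any selection & Does not tend to $0$ & \ref{thm:unique} \\
Exponential & Overwrite, best selection & $\Theta(\sigma^2/\log s)$ & \ref{thm:log} \\
Exponential & Replica correction & $\mathcal{O}(\sigma/\sqrt{s})$ & \ref{thm:replica} \\
Any & Any & $\Omega(\sigma/\sqrt{s})$ & \ref{thm:optimal} \\
\bottomrule
\end{tabular}
\end{table}

\textbf{The rounding has to look ahead too:}
The only mode under which LAMP can converge is the one that preserves the expected \emph{exponential} of the accumulator.
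A single such rounding is familiar from Morris's counter \cite{morris} and logarithmic quantization \cite{chmiel}.
What matters here is that the property survives an entire inner product, and that no other mode can replace it.

\textbf{Overwriting converges logarithmically:}
To reach a small error $\varepsilon$, the best selection rule needs $\exp(\Theta(\sigma^2/\varepsilon))$ recomputations.
The lower bound covers adaptive and randomized rules that know the value vectors, so no change of the LAMP objective can avoid it.

\textbf{An optimal algorithm:}
One extra low-precision evaluation of each selected inner product reduces this number to $\Theta(\sigma^2/\varepsilon^2)$.
The error bound has the $\ell_2$ norm of the tail in place of its $\ell_1$ norm, contains no higher-order remainder, and does not need the Jacobian stability assumed in \cite{lamp}.
It is optimal near every score vector, up to constant factors in the error and in $s$.

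\textbf{Limitations:}
The article is theoretical and contains no experiments.
We bound the root-mean-square error of one attention output, which differs from the deterministic control of the probability mass shift sought in \cite{lamp,lampattention}.
Recomputations and all operations outside the KQ accumulation are treated as exact, and the random numbers as ideal.
Theorems~\ref{thm:unique} and~\ref{thm:replica} hold for any FP format without overflow, while Theorems~\ref{thm:log} and~\ref{thm:optimal} are stated for a uniform grid.
The constants are not optimized.
Blockwise selection and propagation through layers remain open.


\section{Floating-point evaluation of attention}
\label{sec:model}
An attention \emph{row} consists of a matrix $\Matrix{A} = (a_{ji}) \in \Real^{n \times d}$ and values $\Matrix{v}_1, \ldots, \Matrix{v}_n \in \Real^m$, scaled so that $\|\Matrix{v}_i - \Matrix{v}_j\|_2 \le 1$.
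The entry $a_{ji}$ is the $i$th scalar product in the KQ inner product of token $j$, including any temperature factor.
The scores, weights, probabilities, and output are
\begin{equation*}
y_j = \sum_{i=1}^d a_{ji}, \qquad w_j = e^{y_j}, \qquad z_j = \frac{w_j}{\sum_i w_i}, \qquad \Matrix{o} = \sum_{j=1}^n z_j \Matrix{v}_j.
\end{equation*}
We write $T_k(\Matrix{z})$ for the Euclidean norm of $\Matrix{z}$ with its $k$ largest entries removed.
The letters $c$ and $C$ denote positive absolute constants that can change from line to line.

\subsection{Baseline evaluation}
A \emph{grid} is a closed discrete set $\F \subset \Real$ that contains $0$ and is unbounded in both directions.
Examples are an FP format without overflow and the uniform grid $h\Z$, which describes fixed-point arithmetic or a single binade.
For $x \notin \F$, let $x^- < x < x^+$ be its neighbors in $\F$.
A \emph{rounding mode} is a function $p : \Real \setminus \F \to [0,1]$: the result $\round(x)$ is $x^+$ with probability $p(x)$ and $x^-$ otherwise, using an independent draw each time.
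Grid points are left unchanged.
Deterministic modes have $p \in \{0,1\}$, and standard stochastic rounding has $p(x) = (x - x^-)/(x^+ - x^-)$.

As in \cite{lamp}, the computed score is obtained by rounding after every addition:
\begin{equation*}
\hat{y}_{j0} = 0, \qquad \hat{y}_{ji} = \round(\hat{y}_{j,i-1} + a_{ji}), \qquad \hat{y}_j = \hat{y}_{jd}.
\end{equation*}
Set $\hat{w}_j = e^{\hat{y}_j}$, $\hat{z}_j = \hat{w}_j / \sum_i \hat{w}_i$, and $X_j = \hat{w}_j / w_j$.
Let $h_j > 0$ bound the gaps $x^+ - x^-$ that the $j$th accumulator can meet, with $h_j = h$ on $h\Z$, and define
\begin{equation*}
\sigma_j = \tfrac12 h_j \sqrt{d}, \qquad \nu_j = \big(e^{\sigma_j^2} - 1\big)^{1/2}, \qquad \sigma = \max_j \sigma_j, \qquad \nu = \max_j \nu_j.
\end{equation*}
If $\sigma \le 1$ then $\nu^2 \le 2\sigma^2$.
For example, $d = 64$ and BF16 accumulators that stay below $64$ in magnitude give $h_j = 1/4$ and $\sigma = 1$.

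\subsection{Refined evaluation}
A \emph{scheme} receives $\hat{\Matrix{y}}$ and the values.
It recomputes tokens one at a time, possibly adaptively and at random, and learns the products $a_{j1}, \ldots, a_{jd}$ of each.
It then returns a vector $\tilde{\Matrix{o}}$, whose error on the given row is
\begin{equation*}
\err = \big( \E \|\tilde{\Matrix{o}} - \Matrix{o}\|_2^2 \big)^{1/2}.
\end{equation*}
Let $\Omega$ be the set of recomputed tokens.
The scheme has \emph{budget} $s \in \{1, 2, \ldots\}$ if $\E|\Omega| \le s$ on every row; the two schemes that we construct always satisfy $|\Omega| \le s$.
A scheme is \emph{overwriting} if it returns
\begin{equation}
\label{eq:output}
\tilde{\Matrix{o}} = \frac{\sum_j \tilde{w}_j \Matrix{v}_j}{\sum_j \tilde{w}_j}
\end{equation}
with $\tilde{w}_j = w_j$ for $j \in \Omega$ and $\tilde{w}_j = \hat{w}_j$ otherwise.
LAMP evaluation \cite[Algorithm~1]{lamp} is overwriting, whatever its objective and threshold.

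For any positive weights in \eqref{eq:output}, the numbers $e_j = (\tilde{w}_j - w_j)/\sum_i w_i$ satisfy $\sum_j e_j (\Matrix{v}_j - \Matrix{o}) = (1 + \sum_j e_j)(\tilde{\Matrix{o}} - \Matrix{o})$.
Both outputs lie in the convex hull of the values, so $\|\tilde{\Matrix{o}} - \Matrix{o}\|_2 \le 1$ and
\begin{equation}
\label{eq:normalization}
\|\tilde{\Matrix{o}} - \Matrix{o}\|_2 \le \Big\| \sum_j e_j (\Matrix{v}_j - \Matrix{o}) \Big\|_2 + \Big| \sum_j e_j \Big|.
\end{equation}
Since $\|\Matrix{v}_j - \Matrix{o}\|_2 \le 1$, centered and uncorrelated errors $e_j$ give
\begin{equation}
\label{eq:uncorrelated}
\err \le 2 \Big( \sum_j \E e_j^2 \Big)^{1/2}.
\end{equation}

\subsection{Look-ahead rounding}
Define \emph{exponential rounding} by
\begin{equation}
\label{eq:exp_rounding}
p(x) = \frac{e^{x} - e^{x^-}}{e^{x^+} - e^{x^-}}.
\end{equation}

\begin{proposition}
\label{prop:moments}
Under exponential rounding on any grid, $X_1, \ldots, X_n$ are independent, $\E X_j = 1$, and
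\begin{equation*}
\E X_j^{\lambda} \le \exp\big( \tfrac12 \lambda(\lambda - 1) \sigma_j^2 \big), \qquad \lambda \notin (0,1).
\end{equation*}
In particular, $\E (X_j - 1)^2 \le \nu_j^2$ and $\E[(X_j - 1)^2 / X_j] \le \nu_j^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

By \eqref{eq:uncorrelated}, exponential rounding without any recomputation has $\err \le 2\nu\|\Matrix{z}\|_2$, which is $\mathcal{O}(n^{-1/2})$ on a diffuse row.

The mode can be implemented much like stochastic rounding.
If $\zeta$ is a standard exponential random variable and $g = x^+ - x^-$, then \eqref{eq:exp_rounding} is the probability that $x + (\zeta \bmod g) \ge x^+$.
When $g$ is a power of two, $\zeta \bmod g$ consists of the binary digits of $\zeta$ below $g$.
These digits are independent, and the one of weight $2^k$ equals one with probability $1/(1 + e^{2^k})$ \cite{marsaglia}.
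So it suffices to add biased random bits below the last retained place and round down.

Among nonlinear functions, only exponentials admit such a mode.

\begin{proposition}
\label{prop:nonlinearity}
Let $\varphi \in C^2(\Real)$ with $\varphi' > 0$.
There is a rounding mode on $h\Z$ such that $\E \varphi(\hat{y}) = \varphi(y)$ for all inner products of length two if and only if $\varphi$ is affine or $\varphi(t) = \alpha + \beta e^{\lambda t}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonlinearity}.
\end{proof}


\section{Convergence of LAMP evaluation}
\label{sec:convergence}

\subsection{Other rounding modes}
Under any other mode, a bias remains in the tail, and it cannot be inferred from the rounded scores.

\begin{theorem}
\label{thm:unique}
On any grid, let a rounding mode differ from \eqref{eq:exp_rounding} at a point $x$.
Let $\mathcal{R}_n$ be the set of rows with $2n$ tokens, values in $\{0,1\}$, $a_{j1} \in \{x^-, x, x^+\}$, and $a_{ji} = 0$ for $i > 1$.
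There is $c_x > 0$, depending only on $x$, $x^\pm$, and $p(x)$, such that every scheme with budget $s$ satisfies
\begin{equation*}
\liminf_{n \to \infty} \max_{\mathcal{R}_n} \err \ge
\begin{cases}
c_x, & \text{if the scheme is overwriting},\\
c_x / \sqrt{s}, & \text{in general}.
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

With exponential rounding, the same limit is zero without a single recomputation.
No combination of sampling and bias correction can reproduce this with another mode.\footnote{Subtractive dither \cite{gray} is not a rounding mode in our sense, since it reuses the random draws afterwards. It is covered by Theorem~\ref{thm:optimal}.}

\subsection{Exponential rounding}
Once the baseline is unbiased, recomputation can do harm.
Work on $h\Z$ and set
\begin{equation}
\label{eq:r}
r = \log \frac{1 + e^h}{2},
\end{equation}
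so that the points of $r + h\Z$ are rounded up with probability $1/2$.
With $d = 1$, take $n$ tokens with score $h + r$ and value $1$, and $n$ tokens with score $h$ and value $0$.
The strict rule of \cite{lamp} recomputes the tokens with $2\hat{z}_j(1 - \hat{z}_j)|\hat{y}_j| > \tau$.
For a suitable $\tau$ of order $1/n$, these are, with probability tending to one, exactly the tokens that were rounded up.
The mean weight in the first group then drops from $e^{h+r}$ to $(e^h + e^{h+r})/2$.
An error of order $n^{-1/2}$ has become a constant.
This is a form of the winner's curse \cite{smith}.

On this particular row, moving the threshold helps.
Our first main result determines how much the choice of the selection rule can help in general.

\begin{theorem}
\label{thm:log}
Consider exponential rounding on $h\Z$ with $\sigma \le 1$, and let $s \ge \max\{2, \sigma^{-4}\}$.
Then
\begin{equation*}
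c\, \frac{\sigma^2}{\log s} \le \inf \sup \err \le C\, \frac{\sigma^2}{\log s},
\end{equation*}
where the infimum is over overwriting schemes with budget $s$ and the supremum is over rows with any number of tokens.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

The upper bound is attained by blurring the threshold: the probability of recomputing a token grows linearly in $\log \hat{z}_j$, from zero at $\hat{z}_j = 1/s$ to one at $\hat{z}_j = s^{-7/8}$.

The lower bound uses the mechanism of the two-envelope paradox \cite{broome}.
We draw the weights from a distribution with tail $\Prob(w > t) \approx 1/t$, so that the attention probabilities roughly follow Zipf's law.
Then $\E[\hat{w} \mid w] = w$ for every $w$, and yet $\E[w \mid \hat{w}] \ge \hat{w}$ for every $\hat{w}$, with strict inequality at the low end.
Whichever tokens are left alone, their expected errors have the same sign.
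They add up to order $\sigma^2 n$, while the total weight is only of order $n \log n$.

The proof uses only rows whose partial sums lie in an interval of length $\mathcal{O}(\log s + dh)$.
After a common shift, it therefore applies to an FP format as long as such an interval fits into a binade with gap $h$.


\section{Replica-corrected LAMP}
\label{sec:replica}

\subsection{Removing the selection bias}
Overwriting discards the upward errors that would have balanced the downward errors of the unselected tokens.
To restore the balance, we need to know whether a token was selected by luck.
Algorithm~\ref{alg:replica} tests this by running its low-precision accumulation once more.
If this \emph{replica} would also have been selected, the accurate weight is used.
Otherwise, the difference between the two runs is added to it.

\begin{algorithm}[h]
\caption{Replica-corrected LAMP evaluation of attention}
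\label{alg:replica}
\begin{algorithmic}
\STATE {\bfseries Input:} a row, the bounds $\nu_j$, a budget $s < n$
\STATE {\bfseries Output:} an approximation $\tilde{\Matrix{o}}$ of $\Matrix{o}$
\STATE Compute every $\hat{w}_j$ with exponential rounding, and set $\tilde{w}_j = \hat{w}_j$.
\STATE Let $\Omega$ index the $s$ largest priorities $\nu_j \hat{w}_j$, and let $\theta$ be the next largest priority.
\FOR{$j \in \Omega$}
\STATE Compute $w_j$ accurately, and compute an independent low-precision replica $\hat{w}_j'$.
\STATE Set $\tilde{w}_j = w_j$ if $\nu_j \hat{w}_j' > \theta$, and $\tilde{w}_j = w_j + \hat{w}_j - \hat{w}_j'$ otherwise.
\ENDFOR
\STATE Return \eqref{eq:output}.
\end{algorithmic}
\end{algorithm}

In all comparisons of priorities, ties are broken by the token index, and a replica carries the index of its token.
If $s \ge n$, everything is simply recomputed.
With a common bound $\nu_j = \nu$, the algorithm selects the $s$ largest computed scores and need not know $\nu$.

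\begin{theorem}
\label{thm:replica}
On any grid and for any row, the weights $\tilde{w}_j$ of Algorithm~\ref{alg:replica} are positive, pairwise uncorrelated, and satisfy $\E \tilde{w}_j = w_j$.
Moreover,
\begin{equation}
\label{eq:main_bound}
\err \le 6 e^{2\sigma^2} \min_{|\Gamma| \le \lceil s/2 \rceil} \Big( \sum_{j \notin \Gamma} \nu_j^2 z_j^2 \Big)^{1/2}
\le 6 e^{2\sigma^2} \nu\, T_{\lceil s/2 \rceil}(\Matrix{z})
\le \frac{5 e^{2\sigma^2} \nu}{\sqrt{s}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:replica}.
\end{proof}

Using a second sample to undo a selection bias is classical in statistics \cite{cohen}.
The use of the $(s+1)$st priority as a threshold, and the conditioning argument that comes with it, are taken from priority sampling \cite{duffield}.
In contrast to priority sampling, the unselected tokens are kept and the selection probabilities are never computed.

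Let us discuss the bound:
\begin{itemize}
\item If $M_k$ is the mass outside the $k$ largest probabilities, then $T_{2k}(\Matrix{z}) \le M_k / (2\sqrt{k})$; see \eqref{eq:tail}. For $\sigma \le 1$, the bound thus implies a Monte Carlo guarantee of the form ``tail mass over $\sqrt{s}$'' with an additional factor $\sigma$.
\item If $k \le s/2$ tokens dominate and the others have comparable probabilities, the error is of order $\sigma M_k / \sqrt{n-k}$. It keeps decreasing as the context grows, with $s$ fixed.
\item The selection does not involve the normalization constant. One can keep the $s+1$ leading tokens in a heap, add every evicted token to an online softmax \cite{flash}, and process the heap at the end. One pass over the context is enough.
\end{itemize}

\subsection{Optimality}
For the lower bound, we allow more than rounding modes.
A \emph{generalized rounding rule} chooses between $x^-$ and $x^+$ as an arbitrary measurable function of the indices $j$ and $i$, the current product $a_{ji}$, the earlier states of the same accumulator, the values, and a random seed.
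The seed is shared by all tokens and known to the scheme.
This includes dithered, correlated, and value-aware rounding.
It excludes compensated summation, which stores additional bits.

Since an algorithm can have the answer for a single row built in, we perturb the row at the scale of the grid.
The rule and the scheme may be tailored to the unperturbed row.

\begin{theorem}
\label{thm:optimal}
Consider the grid $h\Z$ with $\sigma \le 1$.
Let $\Matrix{A}^0 \in \Real^{n \times d}$ be arbitrary, with its probabilities arranged as $z_1^0 \ge \cdots \ge z_n^0$.
Give the even tokens the value $1$ and the odd tokens the value $0$.
Obtain $\Matrix{A}$ by adding independent uniform variables on $[-h/2, h/2]$ to the entries of $\Matrix{A}^0$.
Then, with the expectation also taken over $\Matrix{A}$,
\begin{enumerate}
\item every generalized rounding rule and every scheme with budget $s$ have $\E|\tilde{o} - o|^2 \ge c\, \sigma^2\, T_{8s}(\Matrix{z}^0)^2$;
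\item Algorithm~\ref{alg:replica} with budget $16s$ has $\E|\tilde{o} - o|^2 \le C \sigma^2\, T_{8s}(\Matrix{z}^0)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

A uniform $\Matrix{z}^0$ with $n = 16s$ has $T_{8s}(\Matrix{z}^0) = (32s)^{-1/2}$, which gives the last line of Table~\ref{tab:rates}.


\newpage
\appendix
\section{Proofs}
We write $\E[Y; H]$ for the expectation of $Y$ times the indicator of $H$.
The lower bounds use the following fact about adaptive recomputation.
\begin{itemize}
\item[($\ast$)] Suppose that the tokens are independent given some information that includes $\hat{\Matrix{y}}$, the values, and the random choices of the scheme. Condition further on $\Omega$ and on the products of the tokens in $\Omega$. Then the other tokens remain independent, with unchanged laws.
\end{itemize}
Indeed, for each set $S$, the event $\Omega = S$ is determined by the initial information and the tokens in $S$.

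\subsection{Proof of Proposition~\ref{prop:moments}}
\label{app:moments}
Independence holds because different tokens use different draws.
For the moments, we use the argument of Hoeffding's lemma; the resulting one-step bound is known for bounded-range mechanisms in differential privacy \cite{cesar}.
Fix a point $x$ that the $j$th accumulator can meet, and let $\psi(\lambda) = \log \E e^{\lambda(\round(x) - x)}$.
Then $\psi(0) = 0$, and $\psi(1) = 0$ by \eqref{eq:exp_rounding}.
The derivative $\psi''(\lambda)$ is the variance of a distribution on an interval of length at most $h_j$, so $\psi'' \le h_j^2/4$.
Hence $\lambda(\lambda - 1)h_j^2/8 - \psi(\lambda)$ is convex and vanishes at $0$ and $1$, which makes it nonnegative outside $(0,1)$.

The difference $\hat{y}_j - y_j$ is the sum of the $d$ rounding errors.
Conditioning successively on the earlier roundings gives $\E X_j = 1$ and $\E X_j^\lambda \le \exp(\lambda(\lambda - 1) d h_j^2/8)$.
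The last two claims are the cases $\lambda = 2$ and $\lambda = -1$.

\subsection{Proof of Proposition~\ref{prop:nonlinearity}}
\label{app:nonlinearity}
Suppose that such a mode exists.
The products $(x, 0)$ show that $\E\varphi(\round(x)) = \varphi(x)$ for all $x$.
The products $(x, t)$ with $0 < x < h$ and $t \in \Real$ then give
\begin{equation*}
\varphi(x + t) - \varphi(t) = p(x)\big(\varphi(h + t) - \varphi(t)\big).
\end{equation*}
Taking $t = 0$ shows that $p \in C^2(0,h)$ and $p' > 0$.
Differentiating once and twice in $x$, we get $\varphi''(x+t)/\varphi'(x+t) = p''(x)/p'(x)$ for all $t$.
So $\varphi''/\varphi'$ is constant, and $\varphi$ has the stated form.
Conversely, use standard stochastic rounding for affine $\varphi$, and \eqref{eq:exp_rounding} with all exponents multiplied by $\lambda$ otherwise.

\subsection{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}
For $\alpha \in [0,1]$, define a random row in $\mathcal{R}_n$.
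The last $n$ tokens have value $0$ and score $x^-$.
The first $n$ tokens have value $1$ and are independent.
Each is of the first type with probability $\alpha$, and then has score $x$.
Otherwise it is of the second type, and its exact score is drawn from the law of $\round(x)$.
By the law of large numbers, $o$ converges in probability to
\begin{equation*}
g(\alpha) = \frac{\bar{w}(\alpha)}{\bar{w}(\alpha) + e^{x^-}}, \qquad \bar{w}(\alpha) = \alpha e^x + (1 - \alpha)\, \E e^{\round(x)}.
\end{equation*}
Since $\E e^{\round(x)} \ne e^x$, we have $|g'| \ge c_0$ on $[0,1]$ for some $c_0 > 0$ that depends only on $x$, $x^\pm$, and $p(x)$.

For an overwriting scheme, take $\alpha = 1$.
All weights lie in $[e^{x^-}, e^{x^+}]$ and $\E|\Omega|/n \to 0$, so $\tilde{o} \to g(0)$ in probability.
As $o = g(1)$, the limit inferior of the error is at least $c_0$.

For a general scheme, note that $\hat{y}_j$ has the same law for both types.
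The types are thus independent of $\hat{\Matrix{y}}$, whose law does not depend on $\alpha$.
Given $\hat{\Matrix{y}}$, a recomputation reveals at most one Bernoulli$(\alpha)$ variable.
Compare $\alpha = 1/2 + \epsilon$ with $\alpha = 1/2$, where $\epsilon = 1/(4\sqrt{s})$.
By the chain rule, the Kullback--Leibler divergence between the two laws of the scheme's observations is at most $4\epsilon^2 s = 1/4$.
By Pinsker's inequality, their total variation distance is below $1/2$.
Hence, for one of the two values of $\alpha$, we have $|\tilde{o} - g(\alpha)| \ge c_0\epsilon/2$ with probability at least $1/4$.
It follows that $\liminf_n \max_{\mathcal{R}_n} \err \ge c_0\epsilon/4$, and we can take $c_x = c_0/16$.

\subsection{Proof of Theorem~\ref{thm:log}}
\label{app:log}
Since $\sigma \le 1$, we have $h \le 2$, and by Proposition~\ref{prop:moments} each fixed moment of $X_j$ and $1/X_j$ is bounded by an absolute constant.

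\paragraph{Lower bound: one token.}
Let $\gamma = 1 - e^{-h}$, and let $K$ have the law $\Prob(K = k) = \gamma e^{-kh}$ for $k \ge 0$.
With $r$ from \eqref{eq:r}, consider a token with the products $(Kh + r, r, \ldots, r)$.
Every addition is rounded up with probability $1/2$.
Hence $\hat{y} = (K + B)h$, where $B$ is binomial with parameters $d$ and $1/2$, independent of $K$.
We divide all weights by $e^{dr}$, which does not affect the outputs.
Then
\begin{equation*}
w = e^{Kh}, \qquad \hat{w} = wX, \qquad X = e^{Bh - dr},
\end{equation*}
and $X$ is a product of $d$ independent factors $1 \pm \delta$ with $\delta = \tanh(h/2)$.

Summing geometric series gives, for $t > 0$ and $l \ge 2$,
\begin{equation*}
\Prob(w > t) \le 1/t, \qquad \E[w; w \le t] \le 1 + \max\{0, \log t\}, \qquad \E[w^l; w \le t] \le t^{l-1}.
\end{equation*}
Let $U = w + \hat{w} = w(1 + X)$.
Conditioning on $X$ and replacing $t$ with $t/X$, we obtain for $t \ge 2$ and $l \in \{2,3,4\}$ that
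\begin{equation}
\label{eq:truncated}
\Prob(\hat{w} > t) \le 1/t, \qquad \E[U; \hat{w} \le t] \le C \log t, \qquad \E[U^l; \hat{w} \le t] \le C t^{l-1}.
\end{equation}

Given $\hat{w}$, the weight $w$ takes finitely many values, so the deficit $\Delta = \E[w - \hat{w} \mid \hat{w}]$ is well defined.
Because $e^{kh}\Prob(K = k) = \gamma$, every integer $\ell \ge 0$ satisfies
\begin{equation}
\label{eq:envelope}
\E[w; K + B = \ell] = \gamma\, \Prob(B \le \ell), \qquad \E[\hat{w}; K + B = \ell] = \gamma\, \E[X; B \le \ell].
\end{equation}
The difference of these two numbers is $\gamma\, \E[1 - X; B \le \ell] = \gamma\, \E[X - 1; B > \ell]$.
It is nonnegative, since $X$ increases with $B$ and has mean one.
Thus $\Delta \ge 0$, and summing over $\ell$ yields
\begin{equation}
\label{eq:deficit}
\E\Delta = \gamma\, \E[(X - 1)B] = \tfrac12 \gamma d \delta \ge \tfrac14 \sigma^2.
\end{equation}
Here we used $\gamma \ge 0.43h$ and $\delta \ge 0.38h$, which hold for $h \le 2$ by concavity.

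By \eqref{eq:envelope}, on the event $\hat{w} = t$ we have
\begin{equation*}
\Delta = t\, \frac{\E[X - 1; X > t]}{\E[X; X \le t]}.
\end{equation*}
If $t \ge 6$, then $\E[X; X > t] \le \E X^2 / t \le e/t \le 1/2$, and so $\Delta \le 6$.
Jensen's inequality and \eqref{eq:truncated} now give $\E\Delta^2 \le 36 + \E[U^2; \hat{w} \le 6] \le C$.

\paragraph{Lower bound: the row.}
Let $n = \lceil M s \sigma^{-4} \rceil$, where $M \ge 24$ is an absolute constant chosen below.
Take $n$ independent copies of the above token, all with value $1$.
Add one token with value $0$, whose products are grid points and whose rescaled weight $Q$ lies in $[n \log n, e^2 n \log n]$.
It is computed exactly.
With $W = \sum_{j \le n} w_j$ and $\tilde{W} = \sum_{j \le n} \tilde{w}_j$, an overwriting scheme has
\begin{equation*}
o = \frac{W}{W + Q}, \qquad \tilde{o} = \frac{\tilde{W}}{\tilde{W} + Q}.
\end{equation*}

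Let $G$ be the event that $\hat{w}_j \le 2n$ for all $j \le n$, and let $\E_G$ denote expectation given $G$.
This event is determined by $\hat{\Matrix{y}}$, and $\Prob(G) \ge 1/2$ by \eqref{eq:truncated}.
Given $G$, the tokens are still independent, and
\begin{equation*}
\E_G \Delta_j \ge \frac{\sigma^2}{4} - \frac{6}{2n} \ge \frac{\sigma^2}{8}, \qquad \E_G \Delta_j^2 \le C, \qquad \E_G |\Omega| \le 2s.
\end{equation*}
By ($\ast$) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:total_deficit}
\E_G (W - \tilde{W}) = \E_G \sum_{j \le n,\ j \notin \Omega} \Delta_j \ge \frac{n\sigma^2}{8} - C\sqrt{sn} \ge \frac{n\sigma^2}{16},
\end{equation}
provided that $M$ is large enough.

Both $W$ and $\tilde{W}$ are at most $S = \sum_{j \le n} U_j$.
By \eqref{eq:truncated}, $n\, \E_G U_j^l \le C Q^l$ for $l \le 4$.
Expanding $S^4$ and using independence therefore gives $\E_G S^4 \le C Q^4$.
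Since
\begin{equation*}
|W - \tilde{W}| = |o - \tilde{o}|\, \frac{(W + Q)(\tilde{W} + Q)}{Q} \le |o - \tilde{o}|\, \frac{(S + Q)^2}{Q},
\end{equation*}
the Cauchy--Schwarz inequality and \eqref{eq:total_deficit} yield $n\sigma^2 \le C Q\, (\E_G |o - \tilde{o}|^2)^{1/2}$.
As $\Prob(G) \ge 1/2$, some row has $\err \ge c\sigma^2 / \log n$.
Finally, $n \le Ms^2 + 1$ and $s \ge 2$ imply $\log n \le C \log s$.

\paragraph{Upper bound.}
Set $L = \frac18 \log s$.
Let $\rho(t)$ equal $1$ for $t \le -8L$, equal $0$ for $t \ge -7L$, and be linear in between.
Given $\hat{\Matrix{y}}$, leave each token $j$ in low precision independently with probability $\rho(\log \hat{z}_j)$, and let $I_j$ indicate that it is left.
Every recomputed token has $\hat{z}_j > 1/s$, so $|\Omega| \le s$.

Rescale the weights so that $\sum_j w_j = 1$.
Let $\hat{u} = \log \sum_j \hat{w}_j$ and $H = \{\hat{u} \le L\}$.
By Markov's and Jensen's inequalities,
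\begin{equation*}
\Prob(H^c) \le e^{-10L} \sum_j w_j \E X_j^{10} \le C s^{-5/4}.
\end{equation*}
In view of \eqref{eq:normalization}, it remains to bound $\Matrix{N} = \sum_j (\hat{w}_j - w_j) I_j \Matrix{b}_j$ on $H$, for fixed vectors with $\|\Matrix{b}_j\|_2 \le 1$.
The indicator of $\hat{w}_j \le t$ is at most $t/\hat{w}_j$, so Proposition~\ref{prop:moments} gives
\begin{equation}
\label{eq:light}
\sum_j \E\big[(\hat{w}_j - w_j)^2; \hat{w}_j \le t\big] \le t \sum_j w_j\, \E \frac{(X_j - 1)^2}{X_j} \le \nu^2 t.
\end{equation}
For $u \in \Real$, define
\begin{equation*}
\Matrix{F}(u) = \sum_j (\hat{w}_j - w_j)\, \rho(\log \hat{w}_j - u)\, \Matrix{b}_j, \qquad \Matrix{f}(u) = \E \Matrix{F}(u).
\end{equation*}
We split $\Matrix{N}$ into three terms: $\Matrix{N} - \Matrix{F}(\hat{u})$, $\Matrix{f}(\hat{u})$, and $(\Matrix{F} - \Matrix{f})(\hat{u})$.

Given $\hat{\Matrix{y}}$, the first term is a sum of independent centered vectors.
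On $H$, only tokens with $\hat{w}_j \le e^{-6L}$ contribute to it.
By \eqref{eq:light}, $\E[\|\Matrix{N} - \Matrix{F}(\hat{u})\|_2^2; H] \le \nu^2 s^{-3/4}$.

For the second term, we can subtract the constant $\rho(\log w_j - u)$ from $\rho(\log \hat{w}_j - u)$ inside the expectation, because $\E X_j = 1$.
The function $\rho$ is $1/L$-Lipschitz, and $|\log X| \le |X - 1|/\sqrt{X}$.
By the Cauchy--Schwarz inequality and Proposition~\ref{prop:moments}, every $u$ satisfies
\begin{equation*}
\|\Matrix{f}(u)\|_2 \le \frac1L \sum_j w_j\, \E\big[|X_j - 1|\, |\log X_j|\big] \le \frac{\nu^2}{L}.
\end{equation*}

For the third term, note that each $\hat{w}_j$ takes finitely many values.
So $\Matrix{F} - \Matrix{f}$ is continuous and piecewise linear, has its kinks in a fixed finite set, and vanishes for very negative $u$.
Away from the kinks, its derivative is a sum of independent centered vectors, and \eqref{eq:light} gives $\E\|(\Matrix{F} - \Matrix{f})'(u)\|_2^2 \le \nu^2 e^{u - 7L} / L^2$.
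By Minkowski's integral inequality,
\begin{equation*}
\Big( \E \sup_{u \le L} \|(\Matrix{F} - \Matrix{f})(u)\|_2^2 \Big)^{1/2} \le \frac{\nu}{L} \int_{-\infty}^{L} e^{(u - 7L)/2}\, du = \frac{2\nu s^{-3/8}}{L}.
\end{equation*}

Altogether,
\begin{equation*}
\err \le 2\Big( \nu s^{-3/8} + \frac{\nu^2}{L} + \frac{2\nu s^{-3/8}}{L} \Big) + C s^{-5/8}.
\end{equation*}
This is at most $C\sigma^2/L$, since $\nu^2 \le 2\sigma^2$, $s^{-1/4} \le \sigma$, and $s^{-1/8} = e^{-L} \le \min\{1, 1/L\}$.

\subsection{Proof of Theorem~\ref{thm:replica}}
\label{app:replica}
Positivity holds because $\hat{w}_j - \hat{w}_j'$ is added only when it is positive.
Rescale the weights so that $\sum_j w_j = 1$.

\paragraph{Unbiasedness.}
For a fixed threshold $t$, let $I_j(t)$ and $I_j'(t)$ indicate that $\nu_j \hat{w}_j > t$ and $\nu_j \hat{w}_j' > t$, with the stated tie-breaking.
We can imagine that every token has a replica.
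Define
\begin{equation*}
D_j(t) = I_j(t)\, (w_j - \hat{w}_j') - I_j(t) I_j'(t)\, (\hat{w}_j - \hat{w}_j').
\end{equation*}
The first term has mean zero, because the replica is unbiased and independent of $I_j(t)$.
The second has mean zero, because it changes sign when $\hat{w}_j$ and $\hat{w}_j'$ are exchanged.
So $\E D_j(t) = 0$ for every $t$.

Let $\theta_j$ be the $s$th largest priority among the tokens other than $j$.
Then $j \in \Omega$ if and only if $I_j(\theta_j) = 1$, and in that case $\theta = \theta_j$.
Checking the three cases of the algorithm shows that
\begin{equation*}
\tilde{w}_j = \hat{w}_j + D_j, \qquad D_j = D_j(\theta_j).
\end{equation*}
As $\theta_j$ depends only on the other tokens, $D_j$ has mean zero given those tokens.
Hence $\E\tilde{w}_j = w_j$, and $\E[(\hat{w}_i - w_i) D_j] = 0$ for $i \ne j$.

\paragraph{Correlations.}
Since $\hat{w}_i$ and $\hat{w}_j$ are independent, it remains to show that $\E[D_i D_j] = 0$ for $i \ne j$.
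The product vanishes unless both tokens are selected, which is impossible for $s = 1$.
For $s \ge 2$, let $\theta_{ij}$ be the $(s-1)$st largest priority among the other $n - 2$ tokens.
Both $i$ and $j$ are selected if and only if both priorities exceed $\theta_{ij}$, and in that case $\theta = \theta_{ij}$.
Thus $D_i D_j = D_i(\theta_{ij}) D_j(\theta_{ij})$.
Given the other $n - 2$ tokens, the two factors on the right are independent and centered.

\paragraph{Variances.}
Fix $j$ and condition on $\theta_j$.
Write $I = I_j(\theta_j)$, $I' = I_j'(\theta_j)$, $X = X_j$, and $X' = \hat{w}_j'/w_j$.
The error $e_j = \tilde{w}_j - w_j$ satisfies
\begin{equation}
\label{eq:square}
e_j^2 = w_j^2 (X - 1)^2 (1 - I) + w_j^2 (X - X')^2 I (1 - I').
\end{equation}
By symmetry, $\E[(X - X')^2 I(1 - I')] \le \frac12 \E(X - X')^2 \le \nu_j^2$, and therefore
\begin{equation}
\label{eq:var_light}
\E e_j^2 \le 2\nu_j^2 w_j^2.
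\end{equation}
Alternatively, insert $1 - I \le \theta_j^2/(\nu_j w_j X)^2$ and $I(1 - I') \le \theta_j^2/(\nu_j w_j X')^2$ into \eqref{eq:square}.
This gives
\begin{equation}
\label{eq:var_heavy}
\E[e_j^2 \mid \theta_j] \le \frac{\theta_j^2}{\nu_j^2} \Big( 2\, \E(1 - X^{-1})^2 + \Var(X)\, \E X^{-2} \Big) \le 7 e^{3\sigma^2} \theta_j^2.
\end{equation}
In the last step we used $\E X^{-2} \le e^{3\sigma_j^2}$ and $\E X^{-1} \ge 1$, which imply $\E(1 - X^{-1})^2 \le e^{3\sigma_j^2} - 1 \le 3 e^{2\sigma_j^2} \nu_j^2$.

Let $|\Gamma| = k \le \lceil s/2 \rceil$ and $j \in \Gamma$.
Among the $s$ leading tokens other than $j$, at least $s - k + 1 \ge k$ lie outside $\Gamma$.
Hence
\begin{equation*}
k\, \E\theta_j^2 \le \sum_{i \notin \Gamma} \nu_i^2\, \E\hat{w}_i^2 \le e^{\sigma^2} \sum_{i \notin \Gamma} \nu_i^2 z_i^2.
\end{equation*}
Applying \eqref{eq:var_heavy} inside $\Gamma$ and \eqref{eq:var_light} outside, we get
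\begin{equation*}
\sum_j \E e_j^2 \le \big(7e^{4\sigma^2} + 2\big) \sum_{j \notin \Gamma} \nu_j^2 z_j^2 \le 9 e^{4\sigma^2} \sum_{j \notin \Gamma} \nu_j^2 z_j^2.
\end{equation*}
Now \eqref{eq:uncorrelated} proves the first inequality in \eqref{eq:main_bound}, and the second is immediate.
For the third, sort $\Matrix{z}$ in descending order, pad it with zeros, and let $M_l = \sum_{j > l} z_j$.
For $l \ge 0$ and $k \ge 1$,
\begin{equation}
\label{eq:tail}
T_{l+k}(\Matrix{z})^2 \le z_{l+k} (M_l - k z_{l+k}) \le \frac{M_l^2}{4k}.
\end{equation}
Take $l = 0$ and $k = \lceil s/2 \rceil$.

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}
Let $\eta_{ji} = a_{ji} - a_{ji}^0$ and $\eta_j = \sum_i \eta_{ji}$.
After rescaling, $w_j = z_j^0 e^{\eta_j}$.
Hoeffding's lemma gives $\E e^{\lambda \eta_j} \le e^{\lambda^2 \sigma^2/2}$, and hence $\E\eta_j^6 \le C\sigma^6$.
Let $W$ be the sum of all weights and $Q$ the sum over the odd tokens, so that $o = 1 - Q/W$.
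The odd tokens carry at least half of the mass of $\Matrix{z}^0$, so Jensen's inequality yields
\begin{equation}
\label{eq:sums}
\E W^6 \le C, \qquad \E W^{-6} \le \E Q^{-6} \le C.
\end{equation}
In particular, $\E z_j^2 = (z_j^0)^2\, \E[e^{2\eta_j} W^{-2}] \le C (z_j^0)^2$.
The second claim is trivial for $n \le 16s$, and otherwise follows from Theorem~\ref{thm:replica} with $\Gamma = \{1, \ldots, 8s\}$.
For the first claim, we can assume that $n > 8s$ and that the seed includes the random choices of the scheme.

\paragraph{What an accumulator forgets.}
Let $\mathcal{T}_j$ consist of the seed and all states $\hat{y}_{j1}, \ldots, \hat{y}_{jd}$.
For a fixed seed, a sequence of states imposes a separate constraint on each $\eta_{ji}$.
Given $\mathcal{T}_j$, the variables $\eta_{j1}, \ldots, \eta_{jd}$ are therefore independent and uniform on sets of measures $q_1 h, \ldots, q_d h$.
Here $q_i$ is the probability of the observed $i$th state, given the seed and the earlier states.

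The number being rounded ranges over an interval of length $h$, so at most three states have positive probability at each step.
Thus $\E[1/q_i] \le 3$.
With probability at least $3/4$, the average of the $1/q_i$ is at most $12$, and then the average of the $q_i^2$ is at least $1/144$.
A uniform variable on a set of measure $qh$ has variance at least $(qh)^2/12$.
Hence $\Var(\eta_j \mid \mathcal{T}_j) \ge c\sigma^2$ with probability at least $3/4$.

Let $\eta_j'$ be a conditionally independent copy of $\eta_j$ given $\mathcal{T}_j$, and set
\begin{equation*}
\mu_j = \E\big[\, |e^{\eta_j} - e^{\eta_j'}| \,\big|\, \mathcal{T}_j \big], \qquad
R_j = \E\big[\, |\eta_j - \eta_j'|^3 e^{-(\eta_j + \eta_j')/2} \,\big|\, \mathcal{T}_j \big].
\end{equation*}
Since $|e^a - e^b| \ge |a - b|\, e^{(a+b)/2}$, the Cauchy--Schwarz inequality gives $4\Var(\eta_j \mid \mathcal{T}_j)^2 \le \mu_j R_j$.
The copy has the same unconditional law as $\eta_j$, so $\E R_j \le C\sigma^3$.
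Consequently, $R_j \le C\sigma^3$ with probability at least $3/4$, for a larger $C$.
We conclude that, for a suitable $c$,
\begin{equation}
\label{eq:good}
\Prob(\mu_j \ge c\sigma) \ge 1/2.
\end{equation}
Call the token $j$ \emph{uncertain} when the event in \eqref{eq:good} occurs.

\paragraph{From the scores to the output.}
Let $\mathcal{F}$ consist of all $\mathcal{T}_j$, the set $\Omega$, and the products of all tokens that are odd or belong to $\Omega$.
It determines $\tilde{o}$ and $Q$.
Let $J$ be the set of even tokens outside $\Omega$.
By ($\ast$), given $\mathcal{F}$, the variables $\eta_j$ with $j \in J$ are independent, each with its law given $\mathcal{T}_j$.
Resample them from these laws, and denote the resulting quantities by $\eta_j'$, $W'$, and $o'$.
Then $W'$ has the same law as $W$, and
\begin{equation*}
\E|o - o'|^2 = 2\, \E \Var(o \mid \mathcal{F}) \le 2\, \E|o - \tilde{o}|^2.
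\end{equation*}
As $|W - W'| = |o - o'|\, W W'/Q$, H\"older's inequality and \eqref{eq:sums} give
\begin{equation}
\label{eq:reduction}
\E|W - W'| \le C \big( \E|o - \tilde{o}|^2 \big)^{1/2}.
\end{equation}
Given $\mathcal{F}$, the terms of $W - W' = \sum_{j \in J} z_j^0 (e^{\eta_j} - e^{\eta_j'})$ are independent and symmetric.
Khintchine's inequality states that $\E|\sum_j \pm b_j| \ge c\, (\sum_j b_j^2)^{1/2}$ for independent fair signs.
Together with Jensen's inequality for the Euclidean norm, it yields
\begin{equation}
\label{eq:khintchine}
\E\big[\, |W - W'| \,\big|\, \mathcal{F} \big] \ge c \Big( \sum_{j \in J} (z_j^0 \mu_j)^2 \Big)^{1/2}.
\end{equation}

\paragraph{The effect of the budget.}
Let $\bar{z}_j = \min\{z_j^0, z_{8s}^0\}$.
Let $Y$ be the sum of $\bar{z}_j^2$ over the uncertain tokens in $J$, and let $Y_\ast$ be the same sum over all even tokens.
Since $\Matrix{z}^0$ is sorted,
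\begin{equation*}
Y \le Y_\ast, \qquad Y_\ast \ge 4s\, (z_{8s}^0)^2, \qquad Y_\ast \ge \tfrac12 T_{8s}(\Matrix{z}^0)^2.
\end{equation*}
Each recomputation removes at most $(z_{8s}^0)^2$ from $Y$, so \eqref{eq:good} gives $\E Y \ge Y_\ast/2 - s\,(z_{8s}^0)^2 \ge Y_\ast/4$.
Therefore $\E\sqrt{Y} \ge \E Y/\sqrt{Y_\ast} \ge \sqrt{Y_\ast}/4$.
Combining this with \eqref{eq:reduction} and \eqref{eq:khintchine}, we obtain
\begin{equation*}
\big( \E|o - \tilde{o}|^2 \big)^{1/2} \ge c\sigma\, \E\sqrt{Y} \ge c\sigma\, T_{8s}(\Matrix{z}^0).
\end{equation*}

\end{document}
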